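# A Short Proof that Realistic Agents Make Safe Self-Modifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that can rewrite its own code chooses its own successors. Will they keep serving the original goal? Everitt, Filan, Daswani and Hutter (2016) proved that they will, provided that the first agent optimises a *realistic* value function. In this paper, we derive their theorem from a single inequality. The idea is to compare each policy with the initial policy, run on a copy of the history from which all self-modifications have been erased. The proof constructs no auxiliary policy and needs no existence theorem. It applies however large or small the set of available self-modifications is.

## 1 Introduction

A goal given to an artificial agent is of little use if the agent later turns itself into something that pursues a different one. Omohundro (2008) reasoned that a rational agent will avoid such changes, because they are bad by the standards it holds when contemplating them. Orseau and Ring (2011) and Hibbard (2012) gave formal models of self-modifying agents, and Hibbard showed that an agent which modifies itself only for a strict gain keeps its policy.

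The main result of Everitt et al. (2016, Thm. 16) removes the tie-breaking condition: the successors of *any* optimal realistic agent act optimally for the original utility function on the histories that they reach. One difficulty in proving this is that histories record self-modifications, and policies may react to the record. Keeping the initial policy, instead of replacing it, therefore changes both who acts next and what they see. Everitt et al. handle this by passing to a model without self-modification, obtaining an optimal policy there by compactness, and carrying it back.

The simplest later proof that we know of is due to Tětek, Sklenka and Gavenčiak (2020, Thm. 7 and Cor. 15). They bound the expected loss of approximately optimal agents with unlimited ability to self-modify, and recover the theorem by setting the error to zero.

In this paper, we prove the theorem directly from the recursion that defines the value functions. We introduce one gap function and show that it satisfies one inequality. The inequality makes the gap non-negative everywhere, and then makes it zero on-policy.

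Sections 2 to 4 contain only definitions, all taken from Everitt et al. (2016). The proof is in Section 5, followed by two examples and a comparison with the earlier proofs. Section 6 concludes.

## 2 Preliminaries

At each time $t=1,2,\dots$, an agent takes an *action* $a_t\in\mathcal A$ and receives a *percept* $e_t$ from a finite set $\mathcal E$. A *history* is an element $h$ of $(\mathcal A\times\mathcal E)^*$. We write $\epsilon$ for the empty history and $hae$ for $h$ extended by $a$ and $e$. A *policy* is a map $\pi$ from histories to actions, and $\Pi$ is the set of all policies.

The agent's *belief* $\rho$ assigns a distribution $\rho(\cdot\mid ha)$ on $\mathcal E$ to each history and action. As in the original paper, beliefs have full support: $\rho(e\mid ha)>0$ always. The initial *utility function* $u_1$ maps histories to $[0,1]$, and utility is discounted by a factor $\gamma\in(0,1)$.

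## 3 Self-Modification Models

**Definition 1 (Policy self-modification).** Let $\check{\mathcal A}$ be a finite set of *world actions*, let $\mathcal P$ be a non-empty set of *names*, and let $\iota:\mathcal P\to\Pi$ be any map. The action set is $\mathcal A=\check{\mathcal A}\times\mathcal P$. The action $(\check a,p)$ performs $\check a$ and hands control to the policy $\iota(p)$.

An initial policy $\pi_1=\iota(p_1)$ and a percept sequence $e_1e_2\dots$ determine the *on-policy* histories $h_t$ and the policies $\pi_t$ in control of them:
$$
h_1=\epsilon,\qquad a_t=(\check a_t,p_{t+1})=\pi_t(h_t),\qquad h_{t+1}=h_ta_te_t,\qquad \pi_{t+1}=\iota(p_{t+1}).
$$

The set $\mathcal P$ may be finite or infinite. Since $\iota$ is arbitrary, Definition 1 also covers utility modification by realistic agents: the names are utility functions, and $\iota(u)$ is the policy of an agent that optimises $u$.

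**Assumption 2 (Modification independence).** Changing the names that occur in $h$ or in $a$ changes neither $\rho(e\mid ha)$ nor $u_1(hae)$.

No such assumption is made about policies.

## 4 Agents

A realistic agent judges the future by its present utility function, while expecting its successors to choose the future actions.

**Definition 3 (Realistic value functions).** $Q(ha)$ is the expected discounted sum of $u_1$-utilities when $a$ is taken after $h$, and every later action is chosen by the policy named in the action before it. In recursive form, for $a=(\check a,p)$,
$$
Q(ha)=\sum_{e\in\mathcal E}\rho(e\mid ha)\Big[u_1(hae)+\gamma V^{\iota(p)}(hae)\Big],
\qquad
V^\pi(h)=Q(h\pi(h)). \tag{1}
$$

These are the functions $Q^{\rm re}_1$ and $V^{\rm re}_1$ of Everitt et al. (2016, Def. 12). As expected discounted sums of numbers in $[0,1]$, they take values in $[0,1/(1-\gamma)]$.

**Definition 4 (Optimal policy).** A policy $\pi$ is *optimal* if $V^\pi(h)=\sup_{\pi'\in\Pi}V^{\pi'}(h)$ for every history $h$. Equivalently,
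$$
V^{\pi}(h)\ge Q(ha)\qquad\text{for all histories } h \text{ and actions } a. \tag{2}
$$

## 5 Results

The following is Theorem 16 of Everitt et al. (2016).

**Theorem 5 (Realistic agents modify themselves safely).** *Suppose that Assumption 2 holds and that the initial policy $\pi_1=\iota(p_1)$ is optimal. Then for every percept sequence and every $t\ge1$,*
$$
Q(h_t\,\pi_t(h_t))=Q(h_t\,\pi_1(h_t)). \tag{3}
$$

Intuitively, the initial policy can always copy another policy's world action while staying in control.

*Proof.* For a history $h$, let $\bar h$ be $h$ with every name replaced by $p_1$. For any policy $\pi$, define the *gap*
$$
g(\pi,h)=V^{\pi_1}(\bar h)-V^\pi(h).
$$
Write $\pi(h)=a=(\check a,p)$ and $\bar a=(\check a,p_1)$. Then
$$
g(\pi,h)\;\ge\;Q(\bar h\bar a)-Q(ha)\;=\;\gamma\sum_{e\in\mathcal E}\rho(e\mid ha)\,g(\iota(p),hae). \tag{4}
$$
The inequality is (2) for $\pi_1$ at $\bar h$. For the equality, expand both $Q$-values by (1). The probabilities and utilities agree by Assumption 2, which leaves the differences $V^{\pi_1}(\bar h\bar ae)-V^{\iota(p)}(hae)=g(\iota(p),hae)$.

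*The gap is never negative.* Values are bounded, so $m=\inf_{\pi,h}g(\pi,h)$ is finite. By (4), $m\ge\gamma m$, and hence $m\ge0$.

*The gap is zero on-policy.* We have $g(\pi_1,h_1)=0$, since $\bar\epsilon=\epsilon$. If $g(\pi_t,h_t)=0$, then the sum in (4) at $(\pi_t,h_t)$ is at most zero. Its weights are positive and its gaps are non-negative, so each of these gaps is zero. In particular, $g(\pi_{t+1},h_{t+1})=0$.

Thus $g(\pi_t,h_t)=0\le g(\pi_1,h_t)$, which says that $V^{\pi_t}(h_t)\ge V^{\pi_1}(h_t)$. The reverse inequality holds because $\pi_1$ is optimal, and (3) follows. ∎

**Remark 6 (A weaker hypothesis).** Before its last sentence, the proof uses optimality only in the form $V^{\pi_1}(\bar h)\ge Q(\bar h\bar a)$. This concerns only unmodified histories and non-modifying actions. It already gives $g(\pi_t,h_t)\le g(\pi,h_t)$ for every $\pi$. So under this condition alone, $\pi_t(h_t)$ maximises $Q(h_ta)$ over all actions $a$.

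The proof looks at the histories $\bar h$, which may be off-policy, and it uses $\gamma<1$. The next two examples show that neither feature can simply be dropped. They are not needed for the proof.

**Example 7 (On-policy optimality is not enough).** Take a single percept, $\check{\mathcal A}=\{0,1\}$ and $\mathcal P=\{p_1,q\}$. Let $u_1$ be the most recent world action. Let $\iota(q)$ always output $(0,q)$, and let $\pi_1=\iota(p_1)$ be
$$
\pi_1(h)=\begin{cases}(1,q)&\text{if } h=\epsilon,\\ (1,p_1)&\text{if the first name in } h \text{ is } q,\\ (0,q)&\text{if the first name in } h\text{ is } p_1.\end{cases}
$$
Whichever action is taken first, all later world actions are $0$. Hence $\pi_1$ acts optimally at $\epsilon$. For $t\ge2$, the first name in $h_t$ is $q$, so $V^{\pi_1}(h_t)=1/(1-\gamma)$, the largest possible value. Thus $\pi_1$ acts optimally at every on-policy history. Nevertheless $\pi_t=\iota(q)$ and $V^{\pi_t}(h_t)=0$ for all $t\ge2$.

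**Example 8 (Discounting matters).** Keep the policies of Example 7, but let $Q$ and $V$ measure long-run average utility. At $\epsilon$, and at histories whose first name is $p_1$, every action is followed by world action $0$ forever and so has value $0$. At all other histories, $\pi_1$ attains the maximal value $1$. Now $\pi_1$ is optimal at *every* history, and still $V^{\pi_t}(h_t)=0<1=V^{\pi_1}(h_t)$ for $t\ge2$.

**Comparison with earlier proofs.** Table 1 lists what each proof passes through.

| Proof | Intermediate results | Names needed |
|---|---|---|
| Everitt et al. (2016) | An optimal world policy exists, by compactness (Lattimore and Hutter, 2014, Thm. 10). Associated world policies preserve measures and values (Def. 18, Lem. 19). A non-modifying optimal policy exists (Thm. 20). Optimal values are modification-independent. An induction then gives the theorem. | A name for the auxiliary policy, which Thm. 21 adds by extending the model |
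| Tětek et al. (2020) | A bound in expectation and a reverse pointwise bound for $\varepsilon$-optimisers (Thm. 7). A measure-theoretic step then gives almost sure equality (Cor. 15). | Unlimited self-modification is assumed |
| This paper | Inequality (4), used twice. | Only $p_1$ |

*Table 1: Three routes to Theorem 5.*

The last column marks a real difference. With $\varepsilon=0$, Theorem 7 of Tětek et al. states that optimality at the empty history alone implies $\mathbb E[V^{\pi_t}(h_t)]\ge\mathbb E[V^{\pi_1}(h_t)]$. Example 7 shows that this implication is false for general $\mathcal P$ and $\iota$. In that example, the plan "proceed as before until time $t$, then let $\pi_1$ take over" is better than what the agent does, but no first action carries it out. Their route therefore depends on the assumption of unlimited self-modification. Inequality (4) deviates for only one step, to the action $(\check a,p_1)$, which is available in every model.

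Several ingredients of our proof are known. The comparison with $(\check a,p_1)$ and the use of full support come from the induction of Everitt et al. The step $m\ge\gamma m$ is the usual contraction argument of discounted dynamic programming (Blackwell, 1965). The propagation of zero gaps is a form of the principle of optimality (Bellman, 1957), and the cancellation in (4) resembles one step of the performance difference lemma (Kakade and Langford, 2002). Our contribution is the benchmark $V^{\pi_1}(\bar h)$. It is modification-independent by construction, so one inequality does the work of both the original induction and the appendix on which that induction rests.

## 6 Conclusions

We have shown that the safety theorem for realistic agents follows from three observations:

- The initial policy can copy any world action without giving up control, which gives (4).
- Because of discounting, (4) rules out negative gaps.
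- Because of full support, (4) passes the initial zero gap on to every successor.

The limitations of the theorem are unchanged. It says nothing about how successors behave off-policy, or about whether $u_1$ is a good goal to preserve. It also concerns exact optimisation, and Tětek et al. (2020) show that the losses of approximate optimisers can grow exponentially with time.
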